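# Infinite Divisibility of the Multivariate Weibull Distribution in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.**

The $n$-variate Weibull distribution with association parameter $\alpha$ is examined for infinite divisibility under addition. For large $n$ and arbitrary scale and shape parameters, infinite divisibility is shown to require that the components be independent or that $\alpha$ be exponentially small in $n$. Examples are constructed to show that the exponential order cannot be improved. When every shape parameter equals $\alpha$, the critical value of $\alpha$ is asymptotic to $\sqrt{2n/(3\pi)}\,(e/4)^n$, although the bivariate distribution is infinitely divisible for every $\alpha$.

## 1. Introduction

Lee and Wen (2006) studied the $n$-variate form of the Weibull model of Hougaard (1986) and Lu and Bhattacharyya (1990),

$$S(x_1,\ldots,x_n)=\exp\left\{-\left[\sum_{i=1}^n\left(\frac{x_i}{\lambda_i}\right)^{\gamma_i/\alpha}\right]^\alpha\right\},\tag{1}$$

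where $0<\alpha\le1$ and $\lambda_i,\gamma_i>0$. The value $\alpha=1$ gives independence, and Kendall's tau of each pair is $1-\alpha$. They showed that the density, the factorization into a Dirichlet vector and a gamma mixture, and the general moment all pass from two variables to $n$ variables with no new restriction on $\alpha$. We show that this passage breaks down for another classical property of the Weibull distribution, and we find where.

A random vector is infinitely divisible if, for every $r$, it has the distribution of a sum of $r$ independent identically distributed vectors. A univariate Weibull distribution has this property exactly when its shape is at most 1. Sufficiency comes from the theorem of Goldie (1967) and Steutel (1967) on exponential mixtures, and necessity from the tail behavior (Steutel and van Harn, 2004).

Barndorff-Nielsen, Maejima and Sato (2006) extended the class generated by exponential mixtures to higher dimensions. Their class is described through the Lévy measure, so it does not decide the question for (1). Griffiths (1984) treated the corresponding question for multivariate gamma distributions. For frailty models such as (1), Bendel, Dobler and Janssen (2014) characterized infinite divisibility under the minimum, which is a different property. We know of no earlier result on additive infinite divisibility of (1) with $\alpha<1$ beyond the marginal condition.

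Put

$$a_n=\sqrt{\frac{2n}{3\pi}}\left(\frac e4\right)^n.\tag{2}$$

Three results are proved.

**(A)** *There are absolute constants $\kappa>0$ and $n_0$ such that, for $n\ge n_0$ and any scales and shapes, infinite divisibility of (1) implies $\alpha=1$ or $\alpha\le e^{-\kappa n}$.*

**(B)** *Let $\gamma_1=\cdots=\gamma_n=\alpha$ and $0<\varepsilon<1$. For $n\ge n_1(\varepsilon)$, the distribution (1) is infinitely divisible if $\alpha\le(1-\varepsilon)a_n$, and is not if $(1+\varepsilon)a_n\le\alpha<1$.*

**(C)** *If $n=2$ and $\gamma_1=\gamma_2=\alpha$, then (1) is infinitely divisible for every $0<\alpha\le1$.*

By (B), the exponential order in (A) is the best possible. The best value of $\kappa$ over all shapes is not determined here.

We obtain a limit distribution at the origin in section 2 and use it to prove (A) in section 3. The Lévy density is constructed in section 4. Result (B) is proved in section 5 and (C) in section 6, and section 7 gives an application.

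## 2. The Distribution Near the Origin

Scales do not affect infinite divisibility, so let $\lambda_i=1$. Let $\alpha<1$ and $k_i=\gamma_i/\alpha$. Then (1) is the survival function of

$$X_i=(E_i/Z)^{1/k_i},\qquad i=1,\ldots,n,$$

where the $E_i$ are standard exponential, $Z$ is positive stable with $Ee^{-tZ}=e^{-t^\alpha}$, and all are independent. Write $p$ for the density of $Z$ and $\overline P(z)=P(Z>z)$. We use $|x|=\sum x_i$, and $\Gamma_r$ denotes a standard gamma variable of shape $r$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Suppose that $X$ is infinitely divisible. Let $X(u)=((uE_i)^{1/k_i})_{i\le n}$, and let $A$ be a set of at least two indices. Then the probability distribution

$$\mu_A(dx)\ \propto\ \exp\Big(-\sum_{i\in A}x_i\Big)\int_0^\infty P(X(u)\in dx)\,u^{\alpha-1}du\tag{3}$$

is also infinitely divisible.

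To see this, note that $X(t/Z)$ is a linear image of $X$. Its distribution remains infinitely divisible after exponential tilting by $\exp(-\sum_Ax_i)$. Since $\overline P(z)\sim z^{-\alpha}/\Gamma(1-\alpha)$, the function $\Gamma(1-\alpha)t^\alpha P(t/Z\le u)$ tends to $u^\alpha$ as $t\to\infty$ and is bounded by a fixed multiple of $u^\alpha$. Also

$$m_i(u)=Ee^{-X_i(u)}=\frac1u\int_0^\infty e^{-w^{1/k_i}}e^{-w/u}dw\le\frac{\Gamma(1+k_i)}u,\tag{4}$$

so large values of $u$ contribute uniformly little. The tilted distributions therefore converge weakly to (3), and weak limits preserve infinite divisibility.

Next we use the vector form of Steutel's size-bias identity (Steutel and van Harn, 2004). Let $\mu$ be infinitely divisible on $[0,\infty)^n$ with drift $d$ and Lévy measure $\nu$. Let $L$ be a linear form with nonnegative coefficients and mean $\bar L\in(0,\infty)$ under $\mu$. Differentiating the Laplace transform gives

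$$\frac{L(x)\mu(dx)}{\bar L}=(\mu*\rho)(dx),\qquad \rho(dx)=\frac{L(d)\delta_0(dx)+L(x)\nu(dx)}{\bar L},\tag{5}$$

where $\rho$ is a probability distribution on $[0,\infty)^n$.

## 3. The Bound for Arbitrary Shapes

Let $X$ be infinitely divisible with $\alpha<1$. The marginal condition gives $k_i\le1/\alpha$. On the logarithmic scale, the coordinates on the left of (5) resemble a shifted extreme value sample, except with exponentially small probability. We show that adding an independent vector destroys this resemblance too often unless $\alpha$ is exponentially small.

*The common shift.* Take $A=\{1,2\}$ and $L=x_1/k_1+x_2/k_2$. For $i\ge3$ use the coordinates $k_i\log x_i$, in which addition becomes

$$a\oplus_ka'=k\log(e^{a/k}+e^{a'/k})$$

with $k=k_i$. This operation is nondecreasing in $a$, $a'$ and $k$, and it commutes with a common shift. We write $\oplus$ for the coordinatewise operation.

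Let $G_i=\log E_i$, with distribution function $F(t)=1-\exp(-e^t)$. Note that $F'\le1$. Under $\mu_A$ the new coordinates are $Y_i=V+G_i$, where $V$ is independent of these $G_i$ and has density

$$q(v)\propto e^{\alpha v}m(v),\qquad m(v)=m_1(e^v)m_2(e^v).$$

Under the size-biased distribution they are $Y_i^*=V^*+G_i$, where $V^*$ has density proportional to $-e^{\alpha v}m'(v)$. Integration by parts shows that this density is $q-q'/\alpha$. Hence

$$P(V^*>v)=P(V>v)+q(v)/\alpha.\tag{6}$$

By (5), $Y^*$ has the distribution of $Y\oplus\eta$, where $\eta$ is independent of $Y$ and has coordinates in $[-\infty,\infty)$.

By (4), $m_i(u)$ decreases and $um_i(u)$ increases, so $-2\le(\log q)'\le\alpha$. For $v\le0$ we have $m_i(e^v)\ge e^{-1}(1-e^{-1})$, so $1/20\le m(v)\le1$. Let $G,G'$ be independent with distribution $F$. For $v\ge0$, Markov's inequality gives

$$m_i(e^v)=P(v+G<k_iG')\le e^{-3\alpha v/4}\,\Gamma(1-\tfrac34\alpha)\,\Gamma(1+\tfrac34\gamma_i)\le4e^{-3\alpha v/4}.$$

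Thus $\int e^{\alpha v}m(v)dv$ lies between $1/(20\alpha)$ and $33/\alpha$. With $c_0=1/660$,

$$q(0)\ge c_0\alpha,\qquad q(v)\le320\,\alpha e^{-\alpha|v|/2}.\tag{7}$$

Choose $b>0$ with $P(V^*>b)=c_0/4$. By (6) and (7), $\alpha b\le C$. For $v\ge b$, take the geometric mean of the bound $q(v)\le q(b)e^{\alpha v}$ and the upper bound in (7), with weights $1/4$ and $3/4$. Integration gives $P(V>b)\le C(q(b)/\alpha)^{1/4}$, so (6) forces $q(b)\ge c\alpha$. The bounds on $(\log q)'$ now give

$$q(v)\ge c\,\alpha e^{\alpha v}\qquad(v\le b+2).\tag{8}$$

*The sum of two variables.* Let $H_k$ be the distribution function of $G\oplus_kG'$. Then

$$\Delta=\inf_{k>0,\ a\in\mathbb R}\ \sup_t|H_k(t)-F(t-a)|>0.\tag{9}$$

Indeed, $G\oplus_kG'-k\log2$ lies between $(G+G')/2$ and $\max(G,G')$, and tends to these as $k\to\infty$ and $k\to0$ respectively. These variables therefore form a weakly compact family indexed by $k\in[0,\infty]$. If $\Delta=0$, one member would be distributed as a shift of $G$. But each has lower tail at most $P(G+G'\le2t)\le\Gamma(1/4)^2e^{3t/2}$, whereas $F(t-a)\sim e^{t-a}$ as $t\to-\infty$.

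*Typical vectors.* Fix a small absolute constant $\delta<\Delta/6$. How small it must be depends only on $F$ and the constants in (7). Discard at most one index, and divide the indices $i\ge3$ into two equal blocks so that, for some $k$, we have $k_i\le k$ in the first and $k_i\ge k$ in the second.

Call a vector $(w,\delta)$-typical if its empirical distribution function on each block is uniformly within $\delta$ of $F(\cdot-w)$. Let $\mathcal T(I)$ be the set of vectors that are $(w,\delta)$-typical for some $w\in I$.

For any vector with independent coordinates, both empirical distribution functions are uniformly within $\delta$ of their expectations, except with probability at most

$$\epsilon_n=C_1e^{-10\kappa n}.$$

This follows from Hoeffding's inequality on a finite grid of quantiles, and $C_1,\kappa>0$ depend only on $\delta$. This defines $\kappa$. In particular,

$$P(Y^*\notin\mathcal T(\mathbb R))\le\epsilon_n,\qquad P(Y^*\in\mathcal T([0,b]))\ge P(V>0)+\tfrac34c_0-\epsilon_n.$$

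Subtract $c_0/(8\epsilon_n)$ times the first probability from the second, and condition on $\eta$. For large $n$ the difference is at least $P(V>0)+c_0/2$ for some value of $\eta$. We fix this nonrandom vector $\eta$, for which

$$P(Y\oplus\eta\in\mathcal T([0,b]))\ge P(V>0)+c_0/2,\tag{10}$$

$$P(Y\oplus\eta\notin\mathcal T(\mathbb R))\le8\epsilon_n/c_0.\tag{11}$$

Now suppose that $\alpha>e^{-\kappa n}$ and that $n$ is large. Put $R=\kappa n/\alpha$. Call $v$ good if $P(Y\oplus\eta\in\mathcal T(\mathbb R)\mid V=v)\ge1/2$. By (11), $V$ fails to be good with probability at most $16\epsilon_n/c_0$. By (8), $q\ge ce^{-9\kappa n}$ on $[-8R,b+2]$. Every subinterval of length $\delta$ therefore contains a good point. Moreover,

$$a\oplus_{k_i}(a-2R)\le a+k_ie^{-2R/k_i}\le a+\alpha^{-1}e^{-2\kappa n}\le a+\delta.\tag{12}$$

*The vector $\eta$ is typical.* Take a good $v_0\in[-8R,-7R]$. Since $P(\max G_i>R)\to0$, there is a vector $\xi$ with all coordinates at most $-6R$ such that $\xi\oplus\eta$ is $(w,\delta)$-typical for some $w$.

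Suppose $w<-3R$. Since $\eta\le\xi\oplus\eta$, all but a fraction $2\delta$ of the $\eta_i$ in each block are at most $-2R$. At these indices, $Y_i\le0$ implies $Y_i\oplus_{k_i}\eta_i\le\delta$ by (12). If $Y$ is $(V,\delta)$-typical and $Y\oplus\eta\in\mathcal T([0,b])$, it follows that

$$F(-V)-3\delta\le F(\delta)+\delta\le F(0)+2\delta,$$

and so $V\ge-C\delta$. By (7), the left side of (10) is then at most $P(V>0)+C\delta+\epsilon_n$. This contradicts (10) for small $\delta$. Thus $w\ge-3R$.

For $t\ge-4R$, inequality (12) shows that $\eta_i\le t$ implies $\xi_i\oplus_{k_i}\eta_i\le t+\delta$. Each empirical distribution function of $\eta$ is therefore at most $F(t-w)+2\delta$ for $t\ge-4R$. For smaller $t$ it is at most $F(-R)+2\delta\le3\delta$. It is everywhere at least $F(t-w)-\delta$. Hence $\eta$ is $(w,3\delta)$-typical.

By (10), $\eta$ lies below a member of $\mathcal T([0,b])$. This gives $F(b-w)+3\delta\ge F(0)-\delta$, so $w\le b+1$.

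*The contradiction.* We can now choose a good $v\in[w,w+\delta]$. Let $H^{(1)},H^{(2)}$ be the expected empirical distribution functions of $Y\oplus\eta$ on the two blocks, given $V=v$. Since $v$ is good and $\epsilon_n<1/2$, both are within $2\delta$ of $F(\cdot-w')$ for one number $w'$.

Replace each $k_i$ by $k$, using monotonicity. Then replace the empirical distribution of $\eta$ by that of $w+G'$. The second replacement costs at most $3\delta$, because for fixed $G$ the condition $(v+G)\oplus_k\eta_i\le t$ restricts $\eta_i$ to a half-line or to the empty set. We obtain

$$H^{(1)}(t)\ge H_k(t-w-\delta)-3\delta,\qquad H^{(2)}(t)\le H_k(t-w)+3\delta.$$

Consequently $|H_k(t-w)-F(t-w')|\le6\delta$ for all $t$, contrary to (9). Therefore $\alpha\le e^{-\kappa n}$, and (A) is proved.

## 4. The Lévy Density

Let $\gamma_i=\alpha\le a_n$, so that $X_i=E_i/Z$, and let $n$ exceed a sufficiently large absolute constant. We construct a real function $\ell$ that is the Lévy density of $X$ whenever it is nonnegative. All estimates are uniform in $\alpha$.

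*The stable density.* Put $\beta=\alpha/(1-\alpha)$. Kanter (1975) showed that $Z^{-\beta}$ is a mixture of exponential variables. That is, $\overline P(z)=E[1-\exp(-\Lambda z^{-\beta})]$ for a positive random variable $\Lambda$. It follows that $z^\beta\overline P(z)$ and $z^{1+\beta}p(z)$ are nondecreasing. Hence

$$p(u)\le\frac\beta u\overline P(u)\le\frac\beta u\max\left(1,\frac Mu\right)^\beta\overline P(M)\qquad(u,M>0).\tag{13}$$

Markov's inequality applied to $e^{-Z/z}$ gives

$$P(Z\le z)\le\exp(1-z^{-\alpha}).\tag{14}$$

*The truncated transform.* Define

$$W_u(s)=\prod_{i=1}^n\frac u{u+s_i},\qquad\varphi_z(s)=\int_z^\infty W_u(s)p(u)du.$$

The Laplace transform of $X$ is $\varphi_0$. For $s\ge0$ the ratio $\varphi_z(s)/\varphi_z(0)$ tends to 1 as $z\to\infty$. Differentiating its logarithm in $z$ gives

$$\log\varphi_0(s)=\int_0^\infty\left[\frac{W_z(s)}{\varphi_z(s)}-\frac{W_z(0)}{\varphi_z(0)}\right]p(z)dz.\tag{15}$$

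We shall invert $W_z/\varphi_z$ at a point $x\in(0,\infty)^n$. Write $x_*=\min x_i$ and $y=|x|^\alpha$. Two choices of auxiliary numbers are used.

- Choice I is always available. It is $\sigma=d=z/10$ and $z'=z$.
- Choice II is available when $y>n^3$ and $z|x|\le100y$. It is $\sigma=z$, $d=\max(z/10,\,z-1/|x|)$ and $z'=10z$.

Let $\Sigma$ be the closed sector $|\arg\zeta|\le\theta$, where $\pi/2<\theta<\pi$ and $\sin\theta=0.9$. Then $|a+\zeta|\ge0.9a$ for $a\ge0$ and $\zeta\in\Sigma$.

Let $s\in(\Sigma-d)^n$ and $m=\max(z,|s_1|,\ldots,|s_n|)$. For $u\ge z'$ we have $|u+s_i|\ge0.81u$, and hence $|s_i|\le\frac94|u+s_i|$. Thus

$$|W_u(s)|\le2(5/4)^n\min(1,u/m),\qquad|W_u(s)-1|\le n(5/4)^nm/u.\tag{16}$$

Under choice II the range $z\le u\le10z$ remains. There each factor of $W_u$ has modulus at most $Cy$, and one factor has modulus at most $20z/m$ if $m\ge20z$. So $|W_u(s)|+1_{\{u>m\}}\le(Cy)^nz/m$. By (14), $P(Z\le10z)\le\exp(1-y^{0.9}/2)$. Also $\overline P(m)\ge(z/m)^\beta\overline P(z)\ge z/(2m)$. Since $y>n^3$,

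$$\int_z^{z'}\left(|W_u(s)|+1_{\{u>m\}}\right)p(u)du\le e^{-n^2}\overline P(m).\tag{17}$$

Under choice I this integral is zero.

Split the integral for $\varphi_z$ at $m$, and apply (13), (16) and (17). Since $(5/4)(e/4)<0.85$,

$$|\varphi_z(s)-\overline P(m)|\le\left(Cn(5/4)^n\beta+e^{-n^2}\right)\overline P(m)\le\tfrac12\overline P(m).\tag{18}$$

Thus $W_z/\varphi_z$ is holomorphic on a neighborhood of $(\Sigma-d)^n$. On that set it is $O(\prod(1+|s_i|)^{\beta-1})$, with a constant independent of $s$.

*The inversion.* Define

$$g_z(x)=\frac1{(2\pi\mathrm i)^n}\int e^{s\cdot x}\frac{W_z(s)}{\varphi_z(s)}ds,\tag{19}$$

where each $s_i$ runs upward along $\partial\Sigma-z/10$. This function is real. Its Laplace transform is $W_z/\varphi_z$, by Fubini's theorem and Cauchy's formula, which the preceding decay justifies. By Cauchy's theorem, under either choice the contours may be moved to

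$$s_i=-\sigma+\zeta_i/x_i,\qquad\zeta_i\in1+\partial\Sigma.$$

On these contours put $r=1+\max|\zeta_i|$. We have $|W_z(s)|\le\prod(zx_i/0.9)$ and $r\le\prod(1+|\zeta_i|)$. There is therefore an absolute constant $C_0\ge1$ with

$$(2\pi)^{-n}\int r^2\,|e^{s\cdot x}W_z(s)|\,|ds|\le C_0^nz^ne^{-\sigma|x|}.\tag{20}$$

Set

$$m_0=\max(z,1/x_*),\qquad M=e^{n^2}m_0,\qquad T=T(z,x)=\overline P(M).$$

Since $|\zeta_i|\ge0.9$, we have $m_0/3\le m\le rm_0$ on the contours. By (18), $T/|\varphi_z|\le2r$. Choice I then gives, for all $z$ and $x$,

$$|g_z(x)|\le2C_0^nz^ne^{-z|x|/10}/T.\tag{21}$$

Now $T\ge\frac12\overline P(z)\min(1,zx_*)^\beta$. Hence $\int\min(1,|x|)|g_z(x)|dx$ is at most $\min(1,1/z)/\overline P(z)$ times a constant depending on $n$. This bound is integrable against $p(z)dz$ by (13). Fubini's theorem turns (15) into

$$\log\varphi_0(s)=\int(e^{-s\cdot x}-1)\ell(x)dx,\qquad\ell(x)=\int_0^\infty g_z(x)p(z)dz,\tag{22}$$

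with $\int\min(1,|x|)|\ell(x)|dx<\infty$. Therefore $X$ is infinitely divisible if $\ell\ge0$.

*An expansion.* For $u\ge z$ we have $\min(1,ux_*)=\min(1,u/m_0)$. So (13) gives

$$\frac1T\int_z^M\min(1,ux_*)p(u)du\le C\beta n^2.\tag{23}$$

Let $\psi(s)=T^{-1}\int_{z'}^MW_u(s)p(u)du$. On the contours, (16) and (23) give $|\psi|\le0.9^n$. The range $u>M$ is controlled by (13) and (16), and the range $u<z'$ by (17) together with $\overline P(m)\le2T$. These give

$$|\varphi_z/T-1-\psi|\le3re^{-n^2}.$$

For each positive integer $J$ it follows that

$$\Big|\frac T{\varphi_z}-\sum_{j<J}(-\psi)^j\Big|\le\left(2\cdot0.9^{Jn}+12e^{-n^2}\right)r^2.$$

Fix $J\ge2$ with $0.9^JC_0<1/40$.

Let $h=h_{z,u_1,\ldots,u_j}$ be the density of a sum of independent exponential variables with the indicated rates. The contour integral of $e^{s\cdot x}W_zW_{u_1}\cdots W_{u_j}$, normalized as in (19), equals $\prod_ih(x_i)$. By (19) and (20), under either choice,

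$$\Big|Tg_z(x)-\sum_{j<J}(-1)^jK_j\Big|\le20^{-n}z^ne^{-\sigma|x|},\tag{24}$$

where $K_0=z^ne^{-z|x|}$ and

$$K_j=T^{-j}\int_{[z',M]^j}\prod_{i=1}^nh_{z,u_1,\ldots,u_j}(x_i)\prod_{l=1}^jp(u_l)du_l\ \ge0.$$

## 5. The Critical Value of the Association Parameter

We first show that $\ell>0$ when $\alpha\le(1-\varepsilon)a_n$ and $n$ is large. Terms $o(1)$ refer to $n\to\infty$ and are uniform in $\alpha$ and $x$.

*Bounds on $h$.* The density $h$ is log-concave, being a convolution of log-concave densities. With $U=\sum_{l\le j}E_l/u_l$, it equals $h(t)=zE[e^{-z(t-U)};U\le t]$. When all $u_l\ge z$,

$$h(t)\le z\prod_l\min(1,u_lt),\qquad h(t)\le2^jze^{-zt/2},\qquad th(t)\le B_j=\frac{(j+1)^{j+1}}{e^{j+1}j!}.\tag{25}$$

The first two bounds follow from the formula for $h$. For the third, write the sum of the $j+1$ exponential variables as $\Gamma_{j+1}N$, where $N$ is an independent Dirichlet average of the reciprocal rates. Then $th(t)=E[(t/N)^{j+1}e^{-t/N}]/j!\le B_j$. Equality holds only when all the rates equal $(j+1)/t$.

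When all $u_l\ge10z$, the formula for $h$ also gives

$$h(t)\le(10/9)^jze^{-zt}\prod_l\min(1,u_lt).$$

By (23), for $1\le j<J$ the part of $K_j$ from this range is at most

$$\left(C\beta n^2(10/9)^n\right)^jK_0=o(1)K_0.\tag{26}$$

Finally, put $T_0=\overline P(e^{n^2}/x_*)$, which does not depend on $z$. Then

$$1\le T_0/T\le\max(1,zx_*)^\beta.\tag{27}$$

*The region $y>n^3$.* The density of $X$ is $f(x)=\int K_0\,p(z)dz$. In the partition formula for $f$ (Lee and Wen, 2006, equation 2), every partition makes a nonnegative contribution. The partition with one block gives

$$f(x)\ge\alpha(1-\alpha)\cdots(n-1-\alpha)\,ye^{-y}|x|^{-n}\ge\tfrac12\alpha ye^{-y}|x|^{-n}.$$

For $z|x|\le100y$, choice II with (24), (26) and (27) gives $T_0g_z(x)\ge K_0/2$. For larger $z$ use (13), (21) and (27). Then

$$T_0\ell(x)\ge\frac{f(x)}2-\frac{3C_0^n\beta}{|x|^n}\int_{100y}^\infty t^ne^{-t/10}dt\ge\frac{\alpha ye^{-y}/4-\beta e^{-5y}}{|x|^n}>0.$$

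*The region $y\le n^3$.* Use choice I. Put $\bar x=|x|/n$ and $a=z\bar x$, and define

$$Q(a)=\frac{zp(z)}{\alpha\bar x^\alpha\exp(-\bar x^\alpha)}.$$

Differentiating the Laplace transform of $Z$ gives, for $t>0$,

$$\int_0^\infty e^{-ta}Q(a)da=t^{\alpha-1}\exp\{-(t^\alpha-1)\bar x^\alpha\}\longrightarrow\frac1t,$$

because $\alpha n^3\to0$. Since $a^\beta Q(a)$ is nondecreasing, the continuity theorem for Laplace transforms implies that $Q\to1$ uniformly on compact subsets of $(0,\infty)$. This holds along every sequence of admissible $(\alpha,x)$, and hence uniformly in them. The same monotonicity and the identity at $t=1$ give $Q(a)\le Ca^{-\beta}e^a(1+a)^\beta$.

By (27), the function $\widetilde Q=QT_0/T$ also tends to 1 locally uniformly, and $\widetilde Q(a)\le Ca^{-\beta}e^{2a}$. For a function $K$ of $z$ write

$$\langle K\rangle=\int_0^\infty\bar x^nK(a/\bar x)\,\widetilde Q(a)\frac{da}a.$$

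Then $\ell(x)$ is a positive multiple of $\langle Tg_z(x)\rangle$. Put $\omega_n=\Gamma(n)n^{-n}\sim\sqrt{2\pi/n}\,e^{-n}$. Gamma integrals give

$$\langle K_0\rangle=(1+o(1))\omega_n,\qquad\langle20^{-n}z^ne^{-z|x|/10}\rangle\le C2^{-n}\omega_n.\tag{28}$$

For $2\le j<J$, apply the first bound of (25) to the smallest coordinate. The other $n-1$ coordinates have mean at least $\bar x$. By log-concavity and the other two bounds, the product of their factors $\bar xh(x_i)$ is at most $\min(B_j,2^jae^{-a/2})^{n-1}$. Using (23),

$$\langle K_j\rangle\le(C\beta n^2)^j\int_0^\infty\min(B_j,2^jae^{-a/2})^{n-1}\widetilde Q(a)da\le C(\beta n^2)^jB_j^n.$$

In the last step the second entry of the minimum is used for six of the factors. The number

$$(e/4)^jeB_j=\frac{(j+1)^{j+1}}{4^jj!}$$

equals $27/32$ at $j=2$ and decreases afterward. Hence

$$\langle K_j\rangle=o(\omega_n)\qquad(2\le j<J).\tag{29}$$

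It remains to estimate $K_1$. Put $b=u_1\bar x$ and $t_*=x_*/\bar x$. The range $b\ge10a$ contributes $o(\omega_n)$ by (26). On $a\le b\le10a$, inequality (13) gives

$$\frac{p(u_1)du_1}T\le\beta e^{\beta n^2}t_*^{-\beta}\max(1,a^{-\beta})\frac{db}b.$$

If $t_*<e^{-n^2}$, use $\bar xh(x_*)\le abt_*$ and treat the other coordinates as before. Since $B_1<1$, the contribution is at most $Ct_*^{1-\beta}=o(\omega_n)$.

If $t_*\ge e^{-n^2}$, apply log-concavity to all $n$ coordinates. The contribution is at most

$$(1+o(1))\,\alpha\iint_{a\le b\le10a}h_{a,b}(1)^n\max(1,a^{-\beta})\,\widetilde Q(a)\frac{da\,db}{ab}.\tag{30}$$

By (25), $h_{a,b}(1)$ has its unique maximum $4/e^2$ at $a=b=2$, and it is at most $2ae^{-a/2}$. Laplace's method therefore applies. With $a=v-w$ and $b=v+w$, where $w\ge0$,

$$h_{a,b}(1)=(v^2-w^2)e^{-v}\frac{\sinh w}w=\frac4{e^2}\exp\left\{-\frac{(v-2)^2}4-\frac{w^2}{12}+O(|v-2|^3+w^3)\right\}.$$

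The double integral in (30) is thus asymptotic to

$$\left(\frac4{e^2}\right)^n\cdot\frac24\cdot\sqrt{\frac{4\pi}n}\cdot\frac12\sqrt{\frac{12\pi}n}=\frac{\sqrt3\,\pi}n\left(\frac4{e^2}\right)^n\sim\frac{\omega_n}{a_n}.$$

Combining this with (24), (28) and (29),

$$\langle Tg_z(x)\rangle\ge\left(1-\frac\alpha{a_n}-o(1)\right)\omega_n>0.$$

Thus $\ell>0$ in both regions, which proves the first half of (B).

*The converse.* Let $X$ be infinitely divisible with $\gamma_i=\alpha<1$. Take $A=\{1,\ldots,n\}$ in (3). Then $\mu_A$ has density proportional to $|x|^{\alpha-n}e^{-|x|}$. It is the distribution of $\Gamma_\alpha D$, where $D$ is independent of $\Gamma_\alpha$ and uniform on the unit simplex.

Take $L=|x|$ in (5). With $t_i=1+s_i$, the Laplace transform of $\rho$ at $s$ is

$$E(t\cdot D)^{-\alpha-1}\big/E(t\cdot D)^{-\alpha}.$$

This is homogeneous of degree $-1$ in $t$. By uniqueness of Laplace transforms, the measure $e^{|x|}\rho(dx)$ is homogeneous of degree 1. So $\rho$ is the distribution of $\Gamma_1\Theta$, with $\Theta$ an independent vector on the simplex. Dividing the vectors in (5) by their coordinate sums gives

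$$D\overset d=B\Theta+(1-B)D',\tag{31}$$

where $B,\Theta,D'$ are independent, $D'$ is uniform, and $B$ has density $\alpha(1-b)^{\alpha-1}$. This is the familiar equation for the mean of a Dirichlet process (Sethuraman, 1994; Letac and Piccioni, 2014).

Relative to the uniform distribution, the right side of (31) has density $E[(1-B)^{1-n};B\Theta\le x]$. This must equal 1 almost everywhere. Letting $x$ approach the center of the simplex, Fatou's lemma gives

$$1\ge\alpha\int_0^1(1-b)^{\alpha-n}P\Big(\max_i\Theta_i<\frac1{nb}\Big)db.\tag{32}$$

The largest coordinate on the right of (31) is at least $B\max\Theta_i$, and $P(B<1-n^{-3})\le3\alpha\log n$. With $b=(1-n^{-3})a$, the probability in (32) is therefore at least

$$P\Big(\max_iD_i<\frac1{na}\Big)-3\alpha\log n=\omega_na^{1-n}\pi_n(a)-3\alpha\log n.$$

Here $\pi_n$ is the density of the mean of $n$ independent uniform variables on $[0,1]$. The equality follows by computing the volume of the section $|x|=na$ of the unit cube.

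Consider a sequence with $n\to\infty$ and $\alpha=O(a_n)$. Restrict (32) to $a=\frac12+\xi/\sqrt{12n}$ with $|\xi|\le H$, where $H$ is fixed. The subtracted term contributes at most $\alpha^22^ne^{O(\sqrt n)}$, which tends to 0 because $e^2/8<1$. On this range $[a(1-a)]^{-n}\sim4^ne^{\xi^2/3}$. The central limit theorem now gives

$$1+o(1)\ge(1+o(1))\,\frac{\alpha\omega_n4^n}2\int_{-H}^He^{\xi^2/3}\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}d\xi.$$

The integral tends to $\sqrt3$ as $H\to\infty$, and $\sqrt3\,\omega_n4^n/2\sim1/a_n$. Hence $\limsup\alpha/a_n\le1$.

Finally, suppose that $\alpha/a_n\to\infty$ along a sequence of infinitely divisible distributions with $\alpha<1$ and $n\to\infty$. By (A), $\alpha\to0$. Let $n'$ be the least positive integer with $\alpha\ge2a_{n'}$. Then $n'\to\infty$, and eventually $n'\le n$ and $2\le\alpha/a_{n'}\le3$. The first $n'$ coordinates are infinitely divisible and have the form (1), which contradicts the preceding paragraph. Therefore (B) is proved.

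## 6. The Bivariate Distribution

Let $n=2$ and $\gamma_1=\gamma_2=\alpha$. The case $\alpha=1$ is immediate, so let $\alpha<1$. Put $\chi(s)=E[sZ/(s+Z)]$. This function is strictly increasing, with $\chi(0)=0$ and $\chi'(0)=1$. For $s\ne t$ the Laplace transform of $X$ is

$$\varphi_0(s,t)=E\frac{Z^2}{(Z+s)(Z+t)}=\frac{\chi(s)-\chi(t)}{s-t}.$$

The ratio $\chi(s)/s$ is the Laplace transform of a Weibull variable of shape $\alpha$. Bondesson (1992, chapter 5) showed that this variable is a generalized gamma convolution. Its transform is asymptotic to $\Gamma(1+\alpha)s^{-\alpha}$, so

$$\frac{\chi(s)}s=\exp\left\{-\int\log(1+s/u)\,U(du)\right\}$$

for a positive measure $U$ of total mass $\alpha$. Consequently

$$\frac{s\chi'(s)}{\chi(s)}=1-\alpha+\int\frac u{s+u}U(du),$$

which is a Stieltjes function equal to 1 at 0. Its reciprocal is a complete Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 7.3). Thus, for some $d\ge0$ and positive measure $U_1$,

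$$\Psi(s)=\frac{\chi(s)}{\chi'(s)}=s+ds^2+\int\frac{s^2}{s+u}U_1(du).$$

The derivative of $s^2/(s+u)$ is $1-u^2/(s+u)^2$. So $\Psi'-1$ is a Bernstein function vanishing at 0, that is, the Laplace exponent of a subordinator.

Let $s_\tau=\chi^{-1}(e^{-\tau}\chi(s))$. Then $\partial_\tau s_\tau=-\Psi(s_\tau)$, $s_0=s$, and $e^\tau s_\tau\to\chi(s)$ as $\tau\to\infty$. When $\Psi(0)=0$ and $\Psi'$ is a Bernstein function, the solution $s\mapsto s_\tau$ of this equation is the Laplace exponent of a subordinator. This is the existence theorem for continuous-state branching processes (Le Gall, 1999, chapter II). Differentiating $\log|e^\tau(s_\tau-t_\tau)|$ and integrating over $\tau$ gives

$$-\log\varphi_0(s,t)=\int_0^\infty\!\!\int_0^1\left[\Psi'\big(rs_\tau+(1-r)t_\tau\big)-1\right]dr\,d\tau.\tag{33}$$

The identity extends to $s=t$, because the left side is continuous and the right side is monotone in each variable.

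By subordination, each integrand in (33) is the Laplace exponent of an infinitely divisible distribution on $[0,\infty)^2$. Such exponents are closed under positive combinations and under pointwise limits that are continuous at the origin. Therefore (C) is proved.

## 7. Application

Sarabia, Gómez-Déniz, Prieto and Jordá (2017) used (1) with $\gamma_i=\alpha$ as a model for dependent insurance claims. Suppose such a vector represents the yearly losses of $n$ lines of business. The losses can be accumulated by a process with stationary independent increments exactly when the vector is infinitely divisible.

By (C), this is possible for any two of the lines, whatever the value of $\alpha$. By (A), for each fixed $\alpha<1$ it is impossible for all the lines together once $n$ is large, and changing the shapes does not help. By (B), with $\gamma_i=\alpha$ the largest admissible number of lines is asymptotic to $\log(1/\alpha)/\log(4/e)$ as $\alpha\to0$.

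The infinitely divisible examples have Kendall's tau close to 1, but they do not concentrate near a line. With unit scales, $X/|X|$ is uniform on the simplex for every $\alpha$. The general moment of Lee and Wen (2006, equation 9) gives the correlation coefficient of any two components as

$$\frac{\frac12\Gamma(1+2/\alpha)-\Gamma(1+1/\alpha)^2}{\Gamma(1+2/\alpha)-\Gamma(1+1/\alpha)^2},$$

which tends to $1/2$ as $\alpha\to0$.
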